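# MINIMAX EFFICIENCY OF R-ESTIMATORS OF LOCATION IN LÉVY NEIGHBOURHOODS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Collins and Wiens proved that an R-estimator attains Huber's minimax variance in the Lévy neighbourhood $\mathcal P_{\varepsilon,\delta}(G)$ when $G$ satisfies a condition stronger than strong unimodality, and for certain other $G$ when $\varepsilon$ is large enough. We examine how much of this survives for an arbitrary continuous symmetric $G$, with $0<\varepsilon<\frac12$ and $\delta\ge0$. Risk is the supremum of the usual asymptotic variance formula over members of the neighbourhood with finite Fisher information.

If $\varepsilon\ge\frac14$, an R-estimator is minimax for every such $G$. If $\varepsilon<\frac14$ and $G$ is unimodal, the best R-estimator has minimax efficiency at least $4\varepsilon$. This bound is sharp for every such $\varepsilon$ and every $\delta$, even when all square integrable scores are allowed. It is approached by Student's $t$ as the degrees of freedom tend to zero. Without unimodality, the worst efficiency is at most $2\varepsilon$ for $\varepsilon<\frac14$, and equals $\pi^2\varepsilon^2(1+O(\varepsilon))$ as $\varepsilon\to0$.

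*AMS subject classifications.* Primary 62F35; secondary 62G35.

*Key words and phrases.* Lévy neighbourhood, rank estimator, minimax efficiency, unimodality, density-quantile function.

## 1. INTRODUCTION AND SUMMARY

Suppose that $\theta$ is to be estimated from independent observations with distribution function $F(x-\theta)$, where $F$ is known only to belong to the Lévy neighbourhood

$$
\mathcal P_{\varepsilon,\delta}(G)=\{F\mid G_-\le F\le G_+\},\qquad G_\pm(x)=G(x\pm\delta)\pm\varepsilon. \tag{1.1}
$$

Throughout, $G$ is continuous and symmetric about zero, $0<\varepsilon<\frac12$, and $\delta\ge0$. Write $I(F)$ for the Fisher information for location and $I_*$ for its infimum over (1.1). In the theory of Huber (1964, 1981), $1/I_*$ is the minimax asymptotic variance.

An R-estimator is specified by a non-zero score function $J\in L^2(0,1)$ with $J(1-u)=-J(u)$. We do not require $J$ to be monotone. Following Collins and Wiens (1989), we measure its performance by the variance formula

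$$
V(J,F)=\frac{\int_0^1J^2(u)\,du}{\left[\int J(F(x))f'(x)\,dx\right]^2}, \tag{1.2}
$$

read as $\infty$ when the denominator vanishes. Suprema over $F$ are taken over the members of (1.1) with $I(F)<\infty$. Our results are the same whether or not $F$ is required to be symmetric. The *minimax efficiency* of R-estimation is

$$
e_{\varepsilon,\delta}(G)=\frac{1/I_*}{\inf_J\sup_FV(J,F)}\le1. \tag{1.3}
$$

Jaeckel (1971) showed that R-estimators can be minimax under gross errors, and Collins (1983) proved this for Kolmogorov neighbourhoods ($\delta=0$) of the normal law. Collins and Wiens (1989) obtained $e_{\varepsilon,\delta}(G)=1$ for all $\varepsilon$ and $\delta$ under a condition implying strong unimodality. For a second class, which contains the $t$-distributions, they obtained it when $\varepsilon$ exceeds a threshold $\varepsilon_*(G)$.

Some restriction is needed. Sacks and Ylvisaker (1982) gave a convex class in which R-estimation is not minimax. Wiens (1986) found new forms of the least informative law in Kolmogorov neighbourhoods of distributions with non-monotone scores. Wiens (1990) gave a sufficient condition for R-estimation to be minimax, and examples in which the efficient R-estimator has unbounded variance. To our knowledge, the size of the loss incurred by the *best* R-estimator in (1.1) has not been determined.

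We prove that, for every $\varepsilon$ and $\delta$ as above,

$$
\inf_{G\ \mathrm{unimodal}}e_{\varepsilon,\delta}(G)=\min(1,4\varepsilon). \tag{1.4}
$$

The infimum is unchanged if $G$ ranges only over the $t$-distributions. The restriction on $\varepsilon$ in the theorem of Collins and Wiens therefore cannot be removed by choosing another score function. For arbitrary continuous symmetric $G$ we show that

$$
\inf_Ge_{\varepsilon,\delta}(G)=1\quad(\varepsilon\ge\tfrac14),\qquad
\inf_Ge_{\varepsilon,\delta}(G)=\pi^2\varepsilon^2(1+O(\varepsilon))\quad(\varepsilon\to0), \tag{1.5}
$$

uniformly in $\delta$. This second infimum is at most $2\varepsilon$ when $\varepsilon<\frac14$, so it jumps at $\frac14$.

Section 2 introduces a convex relaxation of the minimum information problem, with value $I_R\le I_*$, and constructs members of (1.1) whose information is bounded in terms of $I_R$. Section 3 identifies $1/I_R$ as the minimax variance of R-estimators and gives the examples which establish sharpness.

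## 2. DISTRIBUTIONS OF SMALL INFORMATION IN $\mathcal P_{\varepsilon,\delta}$

Our standing assumption is:

**S)** $G$ is continuous and symmetric about zero, $0<\varepsilon<\frac12$, and $\delta\ge0$.

Where stated, we add unimodality:

**U)** $G$ has a density $g$ which is non-increasing on $(0,\infty)$.

Note that $G_+(-x)=1-G_-(x)$ and $G_+\ge G_-+2\varepsilon$.

Let $\|\cdot\|$ be the norm of $L^2(0,1)$. Let $\mathcal H$ be the Hilbert space of absolutely continuous functions $H$ on $[0,1]$ with $H(0)=H(1)=0$ and finite norm $\|H'\|$. We call $H$ symmetric if $H(1-u)=H(u)$.

If $I(F)<\infty$, put $h_F(u)=\int_0^u(f'/f)(F^{-1}(v))\,dv$. The substitution $v=F(x)$ gives $h_F(F(x))=f(x)$. Thus $h_F$ is the density-quantile function of $F$, it is a non-negative member of $\mathcal H$, and

$$
I(F)=\|h_F'\|^2,\qquad \int J(F)f'\,dx=\int_0^1Jh_F'\,du,\qquad \int_{F(x)}^{F(y)}\frac{du}{h_F(u)}\le y-x\quad(x<y). \tag{2.1}
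$$

Conversely, a symmetric $h\in\mathcal H$ which is positive on $(0,1)$ equals $h_F$ for the symmetric $F$ with quantile function $\int_{1/2}^udv/h(v)$.

Define $\mathcal K$ to be the set of non-negative $H\in\mathcal H$ such that

$$
\int_{G_+(x)}^{G_-(y)}\frac{du}{H(u)}\le y-x\qquad\text{whenever }G_+(x)<G_-(y). \tag{2.2}
$$

Let $\mathcal K_1\supset\mathcal K$ be defined by imposing (2.2) only for $x=-y$. By (2.1), $h_F\in\mathcal K$ for every $F\in\mathcal P_{\varepsilon,\delta}(G)$ with finite information. Such $F$ exist, since we may convolve $G$ with a narrow normal law.

Both sets are convex, are closed by Fatou's lemma, and exclude zero. They therefore have unique non-zero elements of least norm, $H_*\in\mathcal K$ and $H_1\in\mathcal K_1$. With $I_R=\|H_*'\|^2$,

$$
0<\|H_1'\|^2\le I_R\le I_*<\infty. \tag{2.3}
$$

Both minimizers are symmetric, by uniqueness. They are concave, because raising a function to one of its chords preserves (2.2) and lowers the norm. They are linear on $[0,\varepsilon]$ and $[1-\varepsilon,1]$, because (2.2) involves only $[\varepsilon,1-\varepsilon]$. In particular they are Lipschitz, and positive on $(0,1)$.

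**THEOREM 1.** *Assume S). Let $\gamma>0$ and $H=(1+\gamma)H_*$. There is a symmetric $F\in\mathcal P_{\varepsilon,\delta}(G)$ with finite information and $h_F=pH$, where*

$$
0<p\le1,\qquad |p(u)-p(v)|\le|u-v|/\varepsilon.
$$

*Consequently $I_*\le\left(1+\frac1{\pi\varepsilon}\right)^2I_R$.*

*Proof.* We replace the edges of the band by two obstacles and stretch a string between them.

Put $W(u)=\int_{1/2}^udv/H(v)$. Since $H$ is Lipschitz and vanishes at the endpoints, $W$ maps $(0,1)$ onto the real line. Its inverse $\Lambda$ is Lipschitz and satisfies $\Lambda'=H(\Lambda)$ and $\Lambda(-w)=1-\Lambda(w)$.

The set $Y=\{y\mid G_-(y)>0\}$ is an open half-line. For $y\in Y$, put $s=G_-(y)$ and let $A_y$ solve

$$
A_y'(z)=1-\frac{[\Lambda(A_y(z))-s]_+}{\varepsilon},\qquad A_y(y)=W(s).
$$

The right side is bounded and Lipschitz in $A_y$. Hence the solution exists for all $z$ and cannot reach an equilibrium. It follows that

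$$
0<A_y'\le1,\qquad \Lambda(A_y)<s+\varepsilon,\qquad A_y(z)\le W(s)+z-y, \tag{2.4}
$$

and that $\Lambda(A_y(z))\to s+\varepsilon$ as $z\to\infty$. Moreover

$$
A_y'+\Lambda(A_y)/\varepsilon=1+\min(\Lambda(A_y),s)/\varepsilon\quad\text{is non-decreasing.} \tag{2.5}
$$

Define $\alpha(z)=\sup_{y\in Y}A_y(z)$ and $\beta(z)=-\alpha(-z)$. The supremum is attained, since $A_y(z)$ is continuous in $y$ and, by (2.4), tends to $-\infty$ at both ends of $Y$. Both obstacles are increasing and 1-Lipschitz.

We claim that $\alpha<\beta$, that is, $A_y(z)+A_{y'}(-z)<0$ for all $y,y'\in Y$. Write $s'=G_-(y')$. If $y+y'\le0$, then

$$
\Lambda(A_y(z))+\Lambda(A_{y'}(-z))<s+s'+2\varepsilon=G(y-\delta)+G(y'-\delta)\le1,
$$

which gives the claim. If $y+y'>0$, then

$$
A_y(z)+A_{y'}(-z)\le W(s)-W(1-s')-(y+y').
$$

This is plainly negative if $s\le1-s'$. Otherwise it is negative by (2.2) for $H_*$ with $x=-y'$, since $\gamma>0$.

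Choose $R>0$ so that $G_+(R)\ge1$ and $\Lambda(\alpha(R))\ge1-\varepsilon$. The latter is possible because some $y$ has $G_-(y)>1-2\varepsilon$. Let $w$ minimize $\int(w')^2$ on $[-R-1,R+1]$ subject to

$$
\alpha\le w\le\beta,\qquad w(R+1)=-w(-R-1)=\alpha(R+1).
$$

The minimizer exists and is unique, and is therefore odd. One-sided variations show that it is locally convex where $w>\alpha$ and locally concave where $w<\beta$.

At an interior point where $w=\alpha$, the locally concave function $w$ is touched from below by some $A_y$. It is thus differentiable there, with $w'=A_y'\in(0,1]$. Contacts with $\beta$ are handled by reflection, and elsewhere $w$ is locally affine. A differentiable convex or concave function is $C^1$, so $w$ is $C^1$ on the open interval.

Each affine piece takes its slope from an interior contact point, unless there is no such point. In that case the slope is $\alpha(R+1)/(R+1)$, which lies in $(0,1)$ because $\alpha(0)<0<\alpha(R+1)$. Hence $0<w'\le1$ throughout.

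Next we show that the continuous function $E=w'+\Lambda(w)/\varepsilon$ is non-decreasing. It suffices to find, for every $z$, points $z_n\downarrow z$ with $z_n>z$ and $E(z_n)\ge E(z)$. Where $w>\alpha$ this follows from convexity and $w'>0$. Where $w(z)=\alpha(z)=A_y(z)$, the mean value theorem applied to $w-A_y\ge0$ gives such points with $w'(z_n)\ge A_y'(z_n)$. By (2.5),

$$
E(z_n)\ge A_y'(z_n)+\Lambda(A_y(z_n))/\varepsilon\ge A_y'(z)+\Lambda(A_y(z))/\varepsilon=E(z).
$$

Since $w$ is odd, it also follows that $w'-\Lambda(w)/\varepsilon$ is non-increasing. Therefore

$$
|w'(z)-w'(z')|\le|\Lambda(w(z))-\Lambda(w(z'))|/\varepsilon. \tag{2.6}
$$

Keep $w$ on $[-R,R]$, continue it along its tangents at $\pm R$, and put $F=\Lambda(w)$. This is a symmetric distribution function, and (2.6) still holds. For $y\in Y\cap[-R,R]$ we have $F(y)\ge\Lambda(A_y(y))=G_-(y)$. For $y>R$ we have $F(y)\ge1-\varepsilon\ge G_-(y)$. For all other $y$, $G_-(y)\le0$. Thus $F\ge G_-$, and $F\le G_+$ by symmetry.

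Finally $f=w'H(F)$, so $p=w'\circ F^{-1}$ has the stated properties. Wirtinger's inequality $\|H\|\le\|H'\|/\pi$ gives

$$
I(F)^{1/2}=\|(pH)'\|\le\|H'\|+\|H\|/\varepsilon\le(1+\gamma)\left(1+\frac1{\pi\varepsilon}\right)I_R^{1/2}.
$$

Let $\gamma\to0$. □

**THEOREM 2.** *Assume S), and let $F_1$ be the symmetric distribution with density-quantile function $H_1$.*

*i) If $\varepsilon\ge\frac14$, then $F_1$ minimizes information in $\mathcal P_{\varepsilon,\delta}(G)$, $H_1=H_*$, and $I_*=I_R$.*

*ii) If $\varepsilon<\frac14$ and U) holds, then $I_*\le I_R/(4\varepsilon)$.*

*Proof.* We first describe $F_1$ near the origin. On the closed half-line $\{y\mid G_-(y)\ge\frac12\}$, put

$$
D(y)=y-\int_{1/2}^{G_-(y)}\frac{du}{H_1(u)}.
$$

Membership of $\mathcal K_1$ says that $D\ge0$, so $F_1\ge G_-$ on $[0,\infty)$. The function $D$ is continuous and tends to infinity. Its zero set $Z$ is therefore compact, and $F_1=G_-$ on $Z$.

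Let $\varphi\in\mathcal H$ be symmetric and Lipschitz. For small $t$ the function $H_1+t\varphi$ is non-negative, and using it in place of $H_1$ changes $D(y)$ by

$$
t\int_{1/2}^{G_-(y)}\frac{\varphi}{H_1^2}\,du+O(t^2),
$$

uniformly in $y$. Suppose the integral is positive on $Z$. Then it is bounded away from zero near $Z$, while $D$ is bounded away from zero elsewhere, so $H_1+t\varphi\in\mathcal K_1$ for small $t>0$. Minimality gives

$$
\int_{1/2}^{G_-(y)}\frac{\varphi}{H_1^2}\,du>0\ \text{ for all }y\in Z\quad\Longrightarrow\quad\int_0^1H_1'\varphi'\,du\ge0. \tag{2.7}
$$

Taking $\varphi=-H_1$ shows that $Z$ is not empty. Put $y_1=\min Z>0$ and $v=F_1(y_1)=G_-(y_1)>\frac12$. For $\varphi$ vanishing outside $(1-v,v)$, the hypothesis of (2.7) concerns a single linear functional. Hence there is $K\ge0$ with $\int_{1/2}^vH_1'\varphi'=K\int_{1/2}^v\varphi/H_1^2$ for all such $\varphi$. Equivalently,

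$$
H_1'(u)=-K\int_{1/2}^uH_1^{-2}(r)\,dr,\qquad \tfrac12\le u<v. \tag{2.8}
$$

Now apply (2.7) to $C\varphi_0-H_1$, where $\varphi_0\ge0$ is a symmetric bump supported in $(1-v,v)$ and $C$ is large. This gives $\int H_1'\varphi_0'>0$, so $K>0$. By concavity $H_1$ is strictly decreasing on $[\frac12,1]$, and so $f_1=H_1(F_1)$ is strictly decreasing on $[0,\infty)$.

Equation (2.8) says that $(\log f_1)''=-K/f_1$ on $(0,y_1)$, with $f_1'(0)=0$. Thus $f_1(x)=f_1(0)\cos^2\omega x$ there, where $2\omega^2f_1(0)=K$. Since $f_1>0$, we have $\omega y_1<\pi/2$, so the mean of $f_1$ over $[0,y_1]$ is at least $f_1(0)/2$. That mean is $(G_-(y_1)-\frac12)/y_1$. Hence

$$
f_1(0)\le2c,\qquad\text{where}\quad c=\max_{x>0}\frac{G_-(x)-\frac12}{x}\in(0,\infty). \tag{2.9}
$$

To prove i), note that for $0\le x\le y_1$,

$$
F_1(x)\le v\le1-\varepsilon\le\tfrac12+\varepsilon\le G_+(x).
$$

For $x\ge y_1$ we have $G_+(x)\ge v+2\varepsilon>1$. Thus $F_1\in\mathcal P_{\varepsilon,\delta}(G)$, and (2.3) gives $I(F_1)=I_R=I_*$. Uniqueness in $\mathcal K_1$ gives $H_1=H_*$.

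To prove ii), let the maximum in (2.9) be attained at $a$. Necessarily $a>\delta$. Define

$$
\kappa(x)=\begin{cases}cx,&0\le x\le a,\\ G_-(x)-\frac12,&x\ge a.\end{cases} \tag{2.10}
$$

By U) and the choice of $a$, the function $\kappa$ is concave and non-decreasing, and $\frac12+\kappa\ge G_-$. Also $G_+$ is concave on $[0,\infty)$, with $G_+(0)\ge\frac12+\varepsilon$ and $G_+\ge G_-+2\varepsilon$. It follows that

$$
G_+\ge\tfrac12+\kappa+\varepsilon\ \text{ on }[0,a],\qquad G_+\ge\tfrac12+\kappa+2\varepsilon\ \text{ on }[a,\infty). \tag{2.11}
$$

Concavity of $F_1$ on $[0,\infty)$ gives $F_1\ge\frac12+\kappa$, and in particular $f_1(0)\ge c$.

We now average the level sets of $f_1$ and $\kappa'$. For $t>0$, let $X_1(t)$ and $X_2(t)$ be the lengths of $\{x>0\mid f_1(x)>t\}$ and $\{x>0\mid\kappa'(x)>t\}$. Put

$$
\tau=4\varepsilon,\qquad X=\tau X_1+(1-\tau)X_2,\qquad f(x)=\sup\{t\mid X(t)>|x|\},
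$$

and $F(x)=\frac12+\int_0^xf$. Then

$$
F(x)-\tfrac12=\int_0^\infty\min(x,X(t))\,dt,\qquad x\ge0.
$$

The same formula with $X_1$ or $X_2$ gives $F_1-\frac12$ or $\kappa$. Concavity of $\min(x,\cdot)$ yields

$$
F\ge\tau F_1+(1-\tau)(\tfrac12+\kappa)\ge G_-\qquad\text{on }[0,\infty).
$$

For the upper edge, use $\min(x,X)\le\tau X_1+\min(x,X_2)$ and $\int X_1=\frac12$ to obtain

$$
F(x)\le\tfrac12+\kappa(x)+2\varepsilon.
$$

On $[0,a]$ we need a better bound. The function $X_2$ vanishes beyond $c$. By (2.9) the non-increasing function $X_1$ vanishes beyond $2c$, so $\int_c^\infty X_1\le\frac14$. Hence

$$
F(x)\le\tfrac12+cx+\tau\int_c^\infty X_1(t)\,dt\le\tfrac12+cx+\varepsilon.
$$

By (2.11) and symmetry, $G_-\le F\le G_+$ everywhere.

To bound the information, note that $X_1$ is the continuous inverse of $f_1$ on $(0,f_1(0)]$, and that $f$ takes its values in this interval. Thus $f=f_1\circ\chi$ on $[0,\infty)$, where $\chi=X_1\circ f$ is non-decreasing. If $0\le x<x'$ and $t=f(x)>t'=f(x')$, then

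$$
x'-x\ge X(t')-X(t-)\ge\tau[X_1(t')-X_1(t)].
$$

So $\chi$ is Lipschitz with constant $1/\tau$. Since $f_1$ is Lipschitz, so is $f$, and

$$
\int\frac{(f')^2}{f}\,dx=2\int_0^\infty\frac{(f_1')^2}{f_1}(\chi(x))\,\chi'(x)^2\,dx\le\frac{I(F_1)}{\tau}\le\frac{I_R}{4\varepsilon}.
$$

It remains to restore the mass $1-\int f=2(1-\tau)\varepsilon$. Let $q$ be an even probability density with finite information which vanishes on $[-1,1]$, and add $2(1-\tau)\varepsilon\,\sigma^{-1}q(x/\sigma)$ to $f$. Once $G_+(\sigma)\ge1$, the resulting distribution belongs to $\mathcal P_{\varepsilon,\delta}(G)$. Information is subadditive in the density, so it increases by at most $O(\sigma^{-2})$. Let $\sigma\to\infty$. □

**Remarks:**

1. The last step also shows that allowing mass at infinity, as Huber does, leaves $I_*$ unchanged.

2. The constructions use familiar devices. The string in Theorem 1 is a one-dimensional relative of the insertion lemma of Ilmanen (1993). The averaging in Theorem 2 is Minkowski addition of level sets. The squared cosine arc goes back to Huber (1964).

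## 3. MINIMAX PROPERTIES OF R-ESTIMATORS

We first identify the best R-estimator. For a single known density, Feng, Kao, Xu and Samworth (2024) describe the best monotone score through the least concave majorant of the density-quantile function. Here $H_*$ plays the corresponding part for a whole neighbourhood.

**THEOREM 3.** *Under S),*

$$
\inf_J\sup_FV(J,F)=1/I_R,
$$

*and the infimum is attained by the bounded non-decreasing score $J_*=-H_*'$. The same holds if $F$ is restricted to be symmetric.*

*Proof.* Let $F\in\mathcal P_{\varepsilon,\delta}(G)$ have finite information. Since $h_F\in\mathcal K$ and $H_*$ has least norm in this convex set, $\int H_*'h_F'\ge I_R$. By (2.1), $V(J_*,F)\le1/I_R$.

Conversely, suppose that $V(J,F)$ is bounded over symmetric $F$, and write $L(h)=-\int Jh'$. Convolve $G$ with a normal law narrow enough that the result is uniformly within $\varepsilon/2$ of $G$. Let $h$ be its density-quantile function. Changing the sign of $J$ if necessary, we may assume that $L(h)>0$.

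Let $\varphi\ge0$ be smooth and symmetric, with support $S\subset(0,1)$ so small that

$$
\int_S\frac{du}{h(u)}\le\frac{\varepsilon}{2\max h}.
$$

For every $t\ge0$, replacing $h$ by $h+t\varphi$ moves the quantile function by at most this amount. It therefore moves the distribution function by at most $\varepsilon/2$. All these distributions are symmetric members of $\mathcal P_{\varepsilon,\delta}(G)$, so $L(h)+tL(\varphi)$ never vanishes. Hence $L(\varphi)\ge0$. By a partition of unity and approximation, $L$ is non-negative on all non-negative symmetric members of $\mathcal H$.

For the distribution $F$ of Theorem 1 we have $0\le h_F\le(1+\gamma)H_*$. Therefore

$$
0\le L(h_F)\le(1+\gamma)L(H_*)\le(1+\gamma)\|J\|I_R^{1/2}.
$$

Thus $V(J,F)\ge(1+\gamma)^{-2}/I_R$, and $\gamma>0$ is arbitrary. □

It follows that $e_{\varepsilon,\delta}(G)=I_R/I_*$. Theorems 1 and 2 now give the lower bounds.

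**COROLLARY 1.** *Assume S). Then*

$$
e_{\varepsilon,\delta}(G)\ge\left(\frac{\pi\varepsilon}{1+\pi\varepsilon}\right)^2.
$$

*If U) also holds, then $e_{\varepsilon,\delta}(G)\ge\min(1,4\varepsilon)$. If $\varepsilon\ge\frac14$, then, with or without U), $e_{\varepsilon,\delta}(G)=1$ and the R-estimator efficient at the least informative distribution $F_1$ is minimax.*

We turn to sharpness, beginning with the unimodal case.

**THEOREM 4.** *Assume S) and U), with $\varepsilon<\frac14$. Suppose that $(x+\delta)g(x)\le\eta<\varepsilon$ for all $x>0$. Then*

$$
4\varepsilon\le e_{\varepsilon,\delta}(G)\le\frac{4\varepsilon+2\eta+2\eta\log(2+\eta^{-2})}{(1-2\eta)^2(1-\eta/2)^2}. \tag{3.1}
$$

*In particular, if $G_\nu$ is Student's $t$ with $\nu$ degrees of freedom, then $e_{\varepsilon,\delta}(G_\nu)\to4\varepsilon$ as $\nu\downarrow0$, for each fixed $\varepsilon\in(0,\frac14)$ and $\delta\ge0$.*

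*Proof.* Only the upper bound remains to be shown. Take $c$, $a$ and $\kappa$ from (2.9) and (2.10). Maximality of $a$ implies that the left derivative of $G_-$ at $a$ is at least $c$. Hence $c\delta\le ca\le\eta$. Since $\kappa'(x)=g(x-\delta)$ almost everywhere beyond $a$, we obtain

$$
\kappa'(x)\le\min(c,\eta/x),\qquad \kappa(x)\le\eta+\eta\log_+(cx/\eta). \tag{3.2}
$$

Together these give $\kappa'\le c\min(1,e^{1-\kappa/\eta})$.

Now $0\le\kappa\le\frac12-\varepsilon$. On that range, the function $\min(1,e^{1-r/\eta})/(\frac12-r)$ is largest at $r=\eta$, because beyond $\eta$ its logarithmic derivative is at most $1/\varepsilon-1/\eta<0$. Thus

$$
\kappa'\le\lambda(\tfrac12-\kappa),\qquad \lambda=\frac{2c}{1-2\eta}.
$$

Put $H(u)=\lambda\min(u,1-u)$ and $\tilde F(x)=\frac12+\operatorname{sgn}(x)\kappa(|x|)$. By (2.10) and (2.11), $G_-\le\tilde F\le G_+$. Also $\tilde F'\le H(\tilde F)$, and integrating $\tilde F'/H(\tilde F)$ verifies (2.2). Hence $H\in\mathcal K$ and

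$$
I_R\le\lambda^2=\frac{4c^2}{(1-2\eta)^2}. \tag{3.3}
$$

To bound $I_*$ from below it suffices, by convexity of information, to consider symmetric $F\in\mathcal P_{\varepsilon,\delta}(G)$ with $I(F)<\infty$. Put $T=1/(c\eta)\ge a$. Since $F(a)-\frac12\ge ca$, the density is at least $c$ somewhere in $[0,T]$. Since $F(T)-\frac12\le\frac12$, it is at most $c\eta/2$ somewhere in the same interval. By the Cauchy–Schwarz inequality,

$$
c^2(1-\eta/2)^2\le\left(\int_0^T|f'|\,dx\right)^2\le\tfrac12I(F)\,[F(T)-\tfrac12].
$$

By (3.2) and $c\delta\le\eta$,

$$
F(T)-\tfrac12\le2\varepsilon+\kappa(T+2\delta)\le2\varepsilon+\eta+\eta\log(2+\eta^{-2}).
$$

Combining these inequalities with (3.3) proves (3.1).

The $t$ density satisfies

$$
g_\nu(x)\le\frac{k_\nu}{\sqrt{\nu+x^2}},\qquad k_\nu=\frac{\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)}\sim\frac\nu2.
$$

We may therefore take $\eta=k_\nu(1+\delta/\sqrt\nu)$, which tends to zero. □

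Theorem 4 and Corollary 1 establish (1.4). A further loss occurs when $G$ has many separated modes.

**THEOREM 5.** *Let $e^*_{\varepsilon,\delta}$ be the infimum of $e_{\varepsilon,\delta}(G)$ over continuous symmetric $G$. Then $e^*_{\varepsilon,\delta}\le2\varepsilon$ for $0<\varepsilon<\frac14$ and $\delta\ge0$. As $\varepsilon\to0$, uniformly in $\delta\ge0$,*

$$
e^*_{\varepsilon,\delta}=\pi^2\varepsilon^2(1+O(\varepsilon)).
$$

*Proof.* Let $n\ge2$ be an integer with $2n\varepsilon<1$, and put $u_j=\frac12+(2j-n-1)\varepsilon$ for $1\le j\le n$. We show that every non-zero, symmetric, concave, Lipschitz $H\in\mathcal H$ satisfies

$$
e^*_{\varepsilon,\delta}\le\|H'\|^2\Bigg/\left\{\sum_{j=1}^{n-1}\frac{[H(u_j)+H(u_{j+1})]^2}{2\varepsilon}+\frac{2H(u_1)^2}{u_1}\right\}. \tag{3.4}
$$

Choose $\rho>0$ with $m=2\varepsilon+\rho<1/n$, and put

$$
v_j=\tfrac12+\left(j-\tfrac{n+1}2\right)m,\qquad S_j=[v_j-\rho/2,\ v_j+\rho/2],\qquad c_j=\min_{S_j}H.
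$$

Fix $\sigma>0$ and then take $M$ large. Let $B_j$ be the interval of length $\sigma\rho/c_j$ centred at $(j-\frac{n+1}2)M$. Let $G$ spread mass $m$ uniformly over each $B_j$, and its remaining mass uniformly over $\{nM\le|x|\le(n+1)M\}$. This $G$ is continuous and symmetric, and rises from $v_j-m/2$ to $v_j+m/2$ on $B_j$.

We first check that $H/\sigma\in\mathcal K$ for large $M$. Suppose that $s=G_+(x)<t=G_-(y)$, so that $[x+\delta,y-\delta]$ has $G$-mass $2\varepsilon+t-s$. If this interval meets the support of $G$ only in one $B_j$, then $[s,t]\subset S_j$ and

$$
y-x\ge|B_j|\frac{2\varepsilon+t-s}{2\varepsilon+\rho}\ge|B_j|\frac{t-s}{\rho}\ge\int_s^t\frac{\sigma\,du}{H(u)}.
$$

Otherwise it crosses a gap in the support, or collects more than $2\varepsilon$ of mass from an outer component. Then $y-x\ge\min(\frac12,4\varepsilon)M$, which eventually exceeds $\int_\varepsilon^{1-\varepsilon}\sigma\,du/H$. Thus

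$$
I_R\le\|H'\|^2/\sigma^2. \tag{3.5}
$$

Now let $F\in\mathcal P_{\varepsilon,\delta}(G)$ have finite information. Apply (2.2) to $h_F$, with $[x,y]$ the interval $B_j$ enlarged by $\delta$ at each end. This gives

$$
\max_{S_j}h_F\ge d_j,\qquad d_j=\frac{\rho}{|B_j|+2\delta}.
$$

For large $M$, the gap between two consecutive enlarged intervals has length at least $M/2$, so it contains a point where $f\le2/M$. On that gap $v_j+\rho/2\le F\le v_{j+1}-\rho/2$. Hence $h_F$ falls to $2/M$ or less between its maxima on $S_j$ and $S_{j+1}$, which are at most $m+\rho$ apart.

Apply the Cauchy–Schwarz inequality between consecutive maxima, and on the two end intervals. For large $M$ this gives

$$
I_*\ge\sum_{j=1}^{n-1}\frac{(d_j+d_{j+1}-4/M)^2}{m+\rho}+\frac{2d_1^2}{v_1+\rho/2}. \tag{3.6}
$$

Divide (3.5) by (3.6). Let $M\to\infty$, then $\sigma\to\infty$, so that $\sigma d_j\to c_j$, and finally $\rho\to0$. This proves (3.4).

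Take $n=2$ and $H(u)=\min(u,1-u,u_1)/u_1$, where $u_1=\frac12-\varepsilon$. The right side of (3.4) is

$$
\frac{2/u_1}{2/\varepsilon+2/u_1}=2\varepsilon.
$$

Next let $n$ be the largest integer strictly below $1/(2\varepsilon)$, so that $u_1\le2\varepsilon$, and take $H(u)=\sin\pi u$. The numerator in (3.4) is $\pi^2/2$. The sum in the denominator is

$$
\frac{\cos^2\pi\varepsilon}{\varepsilon^2}\cdot2\varepsilon\sum_{j=1}^{n-1}\sin^2\pi(u_j+\varepsilon)=\frac{1+O(\varepsilon)}{2\varepsilon^2}.
$$

Hence $e^*_{\varepsilon,\delta}\le\pi^2\varepsilon^2(1+O(\varepsilon))$. Corollary 1 supplies the matching lower bound, and neither bound depends on $\delta$. □

**Remarks:**

3. Every $t$-distribution satisfies assumptions A) and C) of Collins and Wiens. By Theorem 4, any thresholds for which their minimax theorem holds must satisfy $\liminf_{\nu\downarrow0}\varepsilon_*(G_\nu)\ge\frac14$. With Corollary 1, this shows that $\frac14$ is the smallest threshold guaranteeing a minimax R-estimator, both for their class and for all continuous symmetric $G$.

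4. Unbounded support is not needed in Theorem 4. The densities proportional to $1/(1+|x|)$ on $[-M,M]$ also approach efficiency $4\varepsilon$ as $M\to\infty$.

5. The unimodal result (1.4) is exact for every $0<\varepsilon<\frac12$. Without unimodality, we have not determined the exact value of $e^*_{\varepsilon,\delta}$ at a fixed $\varepsilon<\frac14$.
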